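# The exponent 1/2 for quasi-minimizers of slice nuclear norms is optimal unless random tensors of rank $n^{2+\delta}$ can be decomposed efficiently

Claude

*Autonomous unpublished manuscript*

**Abstract** Zeng, Jiang and Ng relax the CP rank of a third-order tensor to a sum of nuclear norms of slices taken in an orthonormal basis. They show that the singular vectors of an unfolding are within a factor $\sqrt R$ of the best basis, where $R$ is the smaller rank of the other two unfoldings. We show that no polynomial-time algorithm attains a factor $R^{1/2-\varepsilon}$, provided that random fourth-order tensors of dimension $n$ and rank $n^{2+\delta}$ are hard to decompose for every $\delta>0$. The reduction is unconditional: an algorithm with factor $R^{1/2-\varepsilon}$ would recover all but a vanishing fraction of the components at rank $n^{2+\varepsilon/100}$, even under small adversarial noise. We work with exact real arithmetic, and the hard tensors have about $R^2$ slices.

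**Mathematics Subject Classification** 15A69 · 68Q17 · 90C26 · 60B20

## 1 Introduction

Several methods for tensor completion change the basis in one mode and then penalize the nuclear norms of the slices. For $\mathcal A\in\mathbb R^{I_1\times I_2\times I_3}$ with multilinear rank $(r_1,r_2,r_3)$, the best basis solves

$$
\min_{Q\in Q_1(\mathcal A)}\ \mathscr N(\mathcal A,Q):=\sum_{j=1}^{r_1}\big\|(Qe_j)^T\cdot_1\mathcal A\big\|_*. \tag{1}
$$

Here $Q_1(\mathcal A)$ consists of the matrices whose columns are an orthonormal basis of the span of the mode-1 fibers.

Problem (1) is problem (27) of Zeng, Jiang and Ng [17], who obtain it by relaxing an upper bound on CP rank. They solve it approximately by the compact left singular matrix $U_1$ of the mode-1 unfolding, and prove [17, Corollary 3.3] that

$$
\mathscr N(\mathcal A,U_1)\le\sqrt R\,\min_Q\mathscr N(\mathcal A,Q),\qquad R=\min\{r_2,r_3\}. \tag{2}
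$$

Kong, Lu and Lin [8] study the same objective, using both singular vectors and manifold optimization. The matrix $U_1$ treats each slice as a vector and ignores its rank. One might therefore expect a more elaborate algorithm to improve greatly on (2).

Lower bounds are known for neighboring problems. It is NP-hard to decide whether a matrix space has a rank-one basis [10], to compute the tensor nuclear norm [5], and to test separability of a quantum state to inverse polynomial accuracy [6]. Conditional lower bounds for approximating tensor norms are given in [12]. We know of no earlier result that excludes even a factor 2 for (1).

Our starting point is the decomposition of a fourth-order tensor $\sum_{i=1}^r a_i^{\otimes4}$ with random unit components $a_i\in\mathbb R^n$. The components are identifiable up to $r$ of order $n^3$, but the known polynomial-time algorithms stop at about $n^2$ [4,7,9]. The recent algorithm in [13] reaches $n^{2+\delta}$ in subexponential time. Wein [16] proves that low-degree polynomials fail beyond $n^2$, in a model with hypercube components of which one is slightly heavier. The problem is conjectured to be hard at rank $n^{2+\delta}$ for every $\delta>0$.

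The purpose of this paper is to show that, under this conjecture, the exponent in (2) is the best possible for polynomial-time algorithms. From the fourth-order tensor we construct an instance of (1). We prove that *every* basis within a factor $O(R^{1/2-\varepsilon})$ of the optimum reveals almost all components, for $n^2\le r\le n^{2+\varepsilon/100}$ (Theorem 4.7).

The difficulty is that such a basis can be very poor. Its slices may have effective rank $n^{1-O(\varepsilon)}$, and they may depend on the components in an arbitrary way. We first show that their leading eigenspaces must overlap most components. We then extract individual components from those eigenspaces.

Several tools come from earlier work. Testing a random operator against its own fluctuation is familiar from the study of entanglement [3]. Separating the small terms of an empirical sum from a few large ones follows [2]. Gaussian contractions that succeed with inverse polynomial probability are used in [9], and spectral truncation is used in [11].

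Section 2 fixes the notation and the hardness hypothesis. Section 3 constructs the instance and gives the recovery algorithm. The algorithm is analyzed in Sect. 4, which ends with the lower bound. Section 5 contains concluding remarks.

## 2 Quasi-minimizers and random tensors

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_*$ for the nuclear norm. The matrix $x^T\cdot_1\mathcal A$ is $\sum_jx_j\mathcal A(j,:,:)$.

Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices. For $M\in\mathbb S$, the symbol $M\otimes M$ denotes the operator $X\mapsto\langle M,X\rangle M$. Fix an eigendecomposition $M=\sum_t\lambda_tu_tu_t^T$ with $|\lambda_1|\ge|\lambda_2|\ge\cdots$. The *leading projectors* of $M$ are $P_\ell=\sum_{t\le\ell}u_tu_t^T$ for $1\le\ell\le\operatorname{rank}M$. The matrix $[M]_\ell=\sum_{t\le\ell}\lambda_tu_tu_t^T$ is a best approximation of rank at most $\ell$.

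Algorithms may be randomized and use exact real arithmetic. Gaussian sampling and symmetric eigendecomposition are regarded as exact operations of polynomial cost.

Throughout, $n$ is sufficiently large. We write $f\lesssim g$ if $f\le C(\log n)^Cg$, where $C$ depends only on the fixed parameter $\varepsilon$.

### 2.2 Quasi-minimizers

**Definition 2.1** An algorithm for (1) has *factor* $\rho(R)$ if, for every $\mathcal A$, it returns with probability at least $2/3$ a feasible $Q$ whose value is at most $\rho(R)$ times the minimum.

It is easy to see that (2) is sharp for the particular choice $U_1$.

**Example 2.2** Let $n$ be a power of two, and let $H$ be the symmetric orthogonal Hadamard matrix with entries $\pm n^{-1/2}$. Put $\mathcal A(j,:,:)=\sigma_j\operatorname{diag}(He_j)$ with distinct $\sigma_j>0$. Then $R=n$, the matrix $U_1$ is a signed permutation, and $\mathscr N(\mathcal A,U_1)=\sqrt n\sum_j\sigma_j$. As all $\sigma_j\to1$, we have $\mathscr N(\mathcal A,H)\to n$. Thus the ratio in (2) tends to $\sqrt R$.

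In this example the good basis is easy to compute. A lower bound for all efficient algorithms needs a different construction.

### 2.3 Random fourth-order tensors

Let $\mu$ be the uniform distribution either on the unit sphere of $\mathbb R^n$ or on $\{\pm n^{-1/2}\}^n$. Let $a_1,\dots,a_r$ be independent samples from $\mu$, and consider

$$
\mathcal T=\sum_{i=1}^rw_i\,a_i^{\otimes4}+\mathcal E. \tag{3}
$$

The weights $w_i\in[1,2]$ are deterministic and unknown. The error $\mathcal E$ may depend on the components. Its *level* is the spectral norm of its $n^2\times n^2$ unfolding.

**Hypothesis 2.3** For at least one of the two choices of $\mu$, there is no $\delta>0$ for which a polynomial-time algorithm solves the following problem with probability $1-o(1)$. Given (3) with $n^2\le r\le n^{2+\delta}$ and error level at most $n^{\delta-1}$, return at most $r$ unit vectors such that 99% of the $a_i$ lie, up to sign, within distance $0.01$ of a returned vector.

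This hypothesis is implied by the usual conjecture, which has $w_i=1$ and $\mathcal E=0$. It is used only in Corollary 4.8.

For a unit vector $b$ and $M\in\mathbb S$, define

$$
\tilde b=bb^T-I/n,\qquad y_b(M)=\langle\tilde b,M\rangle,\qquad y_i=y_{a_i}.
$$

Note that $\|\tilde b\|\le1$. We write $\mathbb E_a$ for expectation over a fresh sample $a$ from $\mu$. Both distributions have the convex concentration property, so the Hanson–Wright inequality [1] gives

$$
\Pr\big(|y_a(M)|\ge z\big)\le2\exp\Big(-c\min\Big\{\frac{n^2z^2}{\|M\|^2},\frac{nz}{\|M\|_2}\Big\}\Big). \tag{4}
$$

In particular,

$$
\big(\mathbb E_a\,y_a(M)^4\big)^{1/4}=O(\|M\|/n). \tag{5}
$$

The explicitly computable operator $\mathscr C=\mathbb E_a\,\tilde a\otimes\tilde a$ therefore has spectral norm $O(n^{-2})$.

## 3 Model and algorithm

Fix $\varepsilon\in(0,1/2]$ and set

$$
\delta=\frac{\varepsilon}{100},\quad\theta=n^{-\delta},\quad\nu=n^{\varepsilon-1},\quad s=\lfloor\theta^{42}n\rfloor,\quad s_0=\lfloor\theta^{84}n\rfloor,\quad\tau=\frac{(\log n)^2}{n}.
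$$

Then $\nu\le n^{-1/2}\le\theta^{100}$. From now on, $\mathcal T$ is given by (3) with $n^2\le r\le n^2/\theta$ and error level at most $\nu$. Put $w=\sum_iw_i$.

### 3.1 The third-order tensor

Compress the square unfolding of $\mathcal T$ to $\mathbb S$, take its self-adjoint part, and add $\nu$ times the identity. This gives the operator

$$
\mathscr G=\sum_iw_i\,(a_ia_i^T)\otimes(a_ia_i^T)+\Delta,\qquad0\preceq\Delta\preceq2\nu\,\mathrm{Id}. \tag{6}
$$

Its trace is $w+O(\nu n^2)\le3r$.

Let $m=\lfloor n^2/\theta\rfloor+n^2$ and $p=\lceil\sqrt m\rceil$. By an eigendecomposition padded with zeros, write $\mathscr G=\sum_{j=1}^mN_j\otimes N_j$. Choose distinct $p\times p$ matrix units $E_1,\dots,E_m$, and define

$$
\mathcal A(j,:,:)=\begin{bmatrix}N_j&0\\0&E_j/m\end{bmatrix},\qquad j=1,\dots,m. \tag{7}
$$

The slices are linearly independent, so $Q_1(\mathcal A)$ is the orthogonal group of order $m$.

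**Lemma 3.1** *Suppose that $Q$ is within a factor $O(R^{1/2-\varepsilon})$ of the minimum in (1) for the tensor (7). Then the matrices $M_j=\sum_lq_{lj}N_l$ satisfy*

$$
\sum_{j=1}^mM_j\otimes M_j=\mathscr G,\qquad\sum_{j=1}^m\|M_j\|_*\le\theta^{49}r\sqrt n. \tag{8}
$$

*Proof* The identity follows from the orthogonality of $Q$. Conversely, every factorization of $\mathscr G$ with $m$ terms arises from an orthogonal $Q$, since two matrices of equal size with $NN^T=MM^T$ differ by an orthogonal right factor. Each transformed lower block has Frobenius norm $1/m$. Hence

$$
\sum_j\|M_j\|_*\le\mathscr N(\mathcal A,Q)\le\sum_j\|M_j\|_*+\sqrt p.
$$

One factorization consists of the $r$ matrices $\sqrt{w_i}\,a_ia_i^T$ and at most $n^2$ matrices from an eigendecomposition of $\Delta$. Each of the latter has nuclear norm at most $\sqrt{2\nu n}$. The minimum in (1) is therefore $O(rn^{\varepsilon/2})$.

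Since $R\le n+p=O(n\theta^{-1/2})$, the value of the given $Q$ is $O(rn^{1/2-\varepsilon/2}\theta^{-1/4})=O(\theta^{49.75}r\sqrt n)$. □

### 3.2 The recovery algorithm

Let $\mathscr J$ be the orthogonal projection of $\mathbb S$ onto the traceless matrices. Define

$$
\mathscr W=\mathscr J\mathscr G\mathscr J-(\operatorname{tr}\mathscr G)\,\mathscr C.
$$

This operator can be computed from $\mathcal T$. By (6),

$$
\langle\mathscr W(M),X\rangle=\sum_iw_iy_i(M)y_i(X)-w\,\mathbb E_a\,y_a(M)y_a(X)+O(\nu)\|M\|\|X\|. \tag{9}
$$

The following procedure looks for components that overlap a given subspace. Put $q=\lceil4/\delta\rceil$.

**Search($P$), for an orthogonal projector $P$ of rank at most $s_0$**

1. Consider the operator $M\mapsto P\mathscr W(M)P$ on $\{M\in\mathbb S:M=PMP\}$. Let $L$ be the span of its eigenvectors with eigenvalue at least $\theta^3$.
2. For $t=1,\dots,q$, independently draw a standard Gaussian element $G_t$ of $L$, and put $Z_t=[\mathscr W(G_t)]_{\lfloor s/2\rfloor}$. For $k\in\mathbb Z$, let $\Pi_{t,k}$ be the spectral projector of $Z_t$ for the interval $[k\theta^2+\theta^5,\ (k+1)\theta^2-\theta^5]$.
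3. For each nonzero product $X=\Pi_{q,k_q}\cdots\Pi_{1,k_1}$, make $n^{52}$ independent trials. In each trial, draw $g\sim N(0,I)$ and put $x=Xg/\|Xg\|$. Take a unit eigenvector $u$ of $\mathscr W(xx^T)$ for its largest eigenvalue, and put $\lambda=u^T\mathscr W(uu^T)u$.
4. Accept $(\lambda,u)$ if $\lambda\ge1/2$ and $\|\mathscr W(uu^T)-\lambda uu^T\|_2\le\theta^3$.

**Recovery from a factorization (8)**

1. For each $j$ and each leading projector $P$ of $[M_j]_{s_0}$, run Search($P$) independently $n$ times.
2. Go through the accepted pairs. Keep $(\lambda,u)$ if $|\langle u,u'\rangle|<1/2$ for every pair $(\lambda',u')$ kept earlier.

There are at most $n^q$ nonzero products in each search. The total running time is $n^{O(1/\varepsilon)}$.

## 4 Analysis of the algorithm

The matrices $M_j$ may depend on the components in any way. We therefore need estimates that hold uniformly over matrices of low rank.

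### 4.1 Basic properties

Let $\psi(z)=\max\{-\tau,\min\{z,\tau\}\}$, and let $\mathbb B_\ell=\{M\in\mathbb S:\operatorname{rank}M\le\ell,\ \|M\|\le1\}$. For an index set $H$, let $A_H$ be the matrix with columns $a_i$, $i\in H$. Define

$$
\Phi(b)=\langle\mathscr G\tilde b,\tilde b\rangle-\mathbb E_a\langle\mathscr G\tilde a,\tilde a\rangle.
$$

**Lemma 4.1** *With probability $1-o(1)$, the following statements hold simultaneously for all admissible errors $\mathcal E$.*

*(a) For $1\le\ell\le n$, $M\in\mathbb B_\ell$ and $z\ge\tau$,*

$$
\#\{i:|y_i(M)|\ge z\}\lesssim\frac{\ell}{nz^2}+\frac{\ell\|M\|_2}{z}.
$$

*In particular, the count at $z=\tau$ is $\lesssim\ell n$.*

*(b) For $\kappa\in\{2,4\}$ and $X_1,\dots,X_\kappa\in\mathbb B_s$,*

$$
\Big|\sum_iw_i\prod_{t=1}^\kappa\psi(y_i(X_t))-w\,\mathbb E_a\prod_{t=1}^\kappa y_a(X_t)\Big|\lesssim\theta^{20}n^{2-\kappa}.
$$

*(c) If $|H|\le s$, then $\|A_H^TA_H-I\|_2\le\theta^{20}$.*

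*(d) For all $M\in\mathbb S$, $\sum_iy_i(M)^2\lesssim\theta^{-1}\|M\|^2$.*

*(e) $\sum_i(\Phi(a_i)-w_i)^2\le\theta^2r$ and $\mathbb E_a\Phi(a)^2\le\theta^2$.*

*Proof* Discretizing the eigenvectors and eigenvalues shows that $\mathbb B_\ell$ contains an $n^{-10}$-net of size $\exp(O(\ell n\log n))$.

(a) Take $M\ne0$ in this net and $z\le1$ of the form $2^t\tau/4$ with integer $t\ge0$. Put $h=\min\{n^2z^2,nz/\|M\|_2\}$, so that $h\ge(\log n)^2/4$. By (4) and independence, the probability that the count is at least $x>0$ is at most $(2re^{-ch})^{\lceil x\rceil}\le e^{-chx/2}$. Choose $x=C\ell n\log n/h$, and take a union bound over $\ell$, $M$ and $z$.

For general $M$ and $z\in[\tau,1]$, use the nearest net point and a dyadic threshold in $[z/4,z/2]$. For $z>1$ the count is zero.

(b) Each summand has absolute value at most $2\tau^\kappa$. Hoeffding's inequality and a union bound over tuples of net points bound the deviation from the mean by

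$$
O\big(\tau^\kappa\sqrt{rsn\log n}\big)\lesssim\theta^{20}n^{2-\kappa}.
$$

This extends to $\mathbb B_s$ because $\psi$ is 1-Lipschitz. By (4), removing $\psi$ from the expectation causes an error smaller than any inverse power of $n$.

(c) We use the restricted isometry theorem [15, Theorem 5.65]. For $r$ independent isotropic sub-Gaussian columns of length $\sqrt n$ in $\mathbb R^n$, it states that the normalized matrix has restricted isometry constant of order $s$ at most $\beta$ with probability $1-2e^{-c\beta^2n}$, provided that $n\ge C\beta^{-2}s\log(er/s)$. This condition holds for $\beta=\theta^{20}$.

(d) The operators $\tilde a_i\otimes\tilde a_i$ are independent, positive semidefinite and of norm at most 1. By the matrix Chernoff inequality [14], their sum has norm $O(r\|\mathscr C\|_2+\log n)$ with probability $1-o(1)$.

(e) By symmetry, $v=\mathbb E_a(\langle a,b\rangle^2-1/n)^2=O(n^{-2})$ is the same for all $b$ in the support of $\mu$. By (6), $\Phi=F+O(\nu)$, where

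$$
F(b)=\sum_lw_l\big[(\langle a_l,b\rangle^2-1/n)^2-v\big].
$$

For fixed $b$, the summands are independent and centered. They have variance $O(n^{-4})$ by (5). When $b=a_i$, the same is true conditionally on $a_i$ for $l\ne i$, while the term $l=i$ equals $w_i+O(1/n)$. Thus both $F(a)^2$ and $(F(a_i)-w_i)^2$ have expectation $O(\theta^{-1}n^{-2})$. Markov's inequality finishes the proof. □

We now fix components for which Lemma 4.1 holds. Until Theorem 4.7, all probabilities refer to the random choices of the algorithm.

If $D\in\mathbb S$ has rank $\ell$ and nonzero eigenvalues $\pm1$, then part (a) applied to $D/\sqrt\ell$ gives

$$
\#\{i:|y_i(D)|\ge z\}\lesssim\frac{\ell^2}{nz^2}+\frac\ell z,\qquad z\ge\tau\sqrt\ell. \tag{10}
$$

The next lemma shows that a small set of components contributes little unless many of them overlap a leading eigenspace.

**Lemma 4.2** *Let $M\in\mathbb S$ have rank at most $s$, let $s/n\le\eta\le1$, and let $J$ be an index set with $|J|\lesssim sn$. Suppose that, for every leading projector $P_\ell$ of $M$, at most $\eta\ell$ indices $i\in J$ satisfy $\|P_\ell a_i\|^2>\eta$. Then*

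$$
\sum_{i\in J}y_i(M)^2\lesssim\eta\|M\|^2.
$$

*The assumption on the projectors always holds for $\eta=1$.*

*Proof* Put $D_\ell=\sum_{t\le\ell}\operatorname{sign}(\lambda_t)u_tu_t^T$ and $\beta_\ell=|\lambda_\ell|-|\lambda_{\ell+1}|\ge0$. Then $M=\sum_\ell\beta_\ell D_\ell$. Summation by parts and the Cauchy–Schwarz inequality give

$$
\sum_\ell\beta_\ell\sqrt\ell\le\sum_\ell|\lambda_\ell|/\sqrt\ell\lesssim\|M\|.
$$

By the triangle inequality in $\mathbb R^J$, it suffices to prove that $\sum_{i\in J}y_i(D_\ell)^2\lesssim\eta\ell$.

We have $|y_i(D_\ell)|\le\|P_\ell a_i\|^2+\ell/n$. The indices with $\|P_\ell a_i\|^2>\eta$ therefore contribute at most $4\eta\ell$. All other indices satisfy $|y_i(D_\ell)|\le2\eta$.

Values below $\tau\sqrt\ell$ contribute at most $|J|\tau^2\ell\lesssim\ell s/n\le\eta\ell$. The remaining values lie in $O(\log n)$ dyadic ranges $[z,2z]$ with $\tau\sqrt\ell\le z\le2\eta$. By (10), each range contributes $\lesssim\ell^2/n+\ell z\lesssim\eta\ell$. □

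**Lemma 4.3** *Let $P$ be an orthogonal projector of rank $\ell\le s_0$, and put $H(P)=\{i:\|Pa_i\|^2>\theta^{40}\}$. Then $|H(P)|\le s/2$. For $M,X\in\mathbb S$ with $M=PMP$ and $\operatorname{rank}X\le s$,*

$$
\Big|\langle\mathscr W(M),X\rangle-\sum_{i\in H(P)}w_i(a_i^TMa_i)(a_i^TXa_i)\Big|\lesssim\theta^{20}\|M\|\|X\|.
$$

*Proof* Write $H=H(P)$. For $i\in H$ we have $y_i(P)\ge\theta^{40}/2\ge\tau\sqrt\ell$. Thus (10) gives $|H|\lesssim\theta^{44}n$, and so $|H|\le s/2$.

Assume that $\|M\|=\|X\|=1$. Let $J$ consist of $H$ and all indices with $|y_i(M)|>\tau$ or $|y_i(X)|>\tau$. Lemma 4.1(a) gives $|J|\lesssim sn$. Outside $J$, the function $\psi$ changes neither factor. Inside $J$, the weighted truncated products have total absolute value at most $2|J|\tau^2\lesssim\theta^{42}$. Hence (9) and Lemma 4.1(b) imply

$$
\Big|\langle\mathscr W(M),X\rangle-\sum_{i\in J}w_iy_i(M)y_i(X)\Big|\lesssim\theta^{20}.
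$$

Every leading projector of $M$ is dominated by $P$. We can therefore apply Lemma 4.2 on $J\setminus H$ to $M$ with $\eta=\theta^{40}$, and to $X$ with $\eta=1$. By the Cauchy–Schwarz inequality, the sum over $J\setminus H$ is $\lesssim\theta^{20}$ in absolute value.

Finally, the vectors $(y_i(M))_{i\in H}$ and $(y_i(X))_{i\in H}$ have norm $\lesssim1$ by Lemma 4.2. Replacing their entries by $a_i^TMa_i$ and $a_i^TXa_i$ changes each vector by at most $\sqrt{|H|}\sqrt s/n\le\theta^{42}$ in norm. □

### 4.2 Behavior of the search

We say that an index $i$ is *found* if some accepted pair $(\lambda,u)$ satisfies $\min_\pm\|u\pm a_i\|\le\theta^2$.

**Lemma 4.4** *(a) For every accepted pair $(\lambda,u)$, there is an index $i$ with $\min_\pm\|u\pm a_i\|\le\theta^2$ and $|\lambda-w_i|\le\theta^2$.*

*(b) Suppose that the vector $x$ in Step 3 satisfies $|\langle x,a_i\rangle|\ge\theta^8$ and $|\langle x,a_l\rangle|\le|\langle x,a_i\rangle|/2$ for all $l\ne i$. Then $i$ is found.*

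*Proof* Let $b$ be a unit vector and $H=H(bb^T)$. The columns $\hat a_l$ of $A_H(A_H^TA_H)^{-1/2}$ are orthonormal. By Lemma 4.1(c), this matrix is within $\theta^{20}$ of $A_H$ in spectral norm. Lemma 4.3, applied with test matrices of rank one, gives

$$
\Big\|\mathscr W(bb^T)-\sum_{l\in H}w_l\langle b,a_l\rangle^2\hat a_l\hat a_l^T\Big\|_2\lesssim\theta^{20}. \tag{11}
$$

For (a), take $b=u$. The sum in (11) is within $2\theta^3$ of $\lambda uu^T$, which has spectral gap at least $1/2$. By the Weyl and Davis–Kahan inequalities, the leading eigenvector $\hat a_i$ of the sum is within $O(\theta^3)$ of $\pm u$. Its eigenvalue $w_i\langle u,a_i\rangle^2$ is within $2\theta^3$ of $\lambda$. This proves (a).

For (b), take $b=x$. Then $i\in H$. Since the weights lie in $[1,2]$, the sum in (11) has leading eigenvector $\hat a_i$ and spectral gap at least $\theta^{16}/2$. Hence $\min_\pm\|u\pm a_i\|\lesssim\theta^4$. By Lemma 4.1(c), $|\langle u,a_l\rangle|\lesssim\theta^4$ for $l\ne i$. Applying (11) with $b=u$ now gives $\|\mathscr W(uu^T)-w_iuu^T\|_2\lesssim\theta^4$, so the pair is accepted. □

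**Proposition 4.5** *Let $P$ have rank $\ell$, where $1\le\ell\le s_0$, and put $K=\{i:\|Pa_i\|^2>\theta\}$. With probability at least $1/2$, Search($P$) finds all but at most $\theta\ell$ indices of $K$.*

*Proof* Write $H=H(P)\supseteq K$ and $A=A_H$. Since $AA^T\preceq2I$, we have $\sum_{i\in H}\|Pa_i\|^2\le2\ell$. In particular, $|K|\le2\ell/\theta\le n$.

*The space $L$.* Put $B_i=w_iPa_ia_i^TP$. By Lemma 4.3, the operator in Step 1 differs by $\lesssim\theta^{20}$ in spectral norm from

$$
\sum_{i\in H}w_i^{-1}B_i\otimes B_i.
$$

This sum is positive semidefinite and has trace at most $4\ell$. Its Rayleigh quotient is at least $\theta^3/2$ on $L$ and at most $2\theta^3$ on $L^\perp$. If $B_i'$ denotes the projection of $B_i$ onto $L$, it follows that

$$
\dim L\le8\ell\theta^{-3},\qquad\|B_i-B_i'\|\le2\theta^{3/2}\quad(i\in H). \tag{12}
$$

Call $i,l\in K$ *neighbors* if $\|B_i-B_l\|\le\theta/2$. Since $\|B_i\|\ge\theta$, neighbors satisfy $\langle B_i,B_l\rangle\ge\|B_i\|^2/2$. On the other hand,

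$$
\sum_{l\in H}\langle B_i,B_l\rangle=\sum_{l\in H}w_iw_l\langle Pa_i,a_l\rangle^2\le4\|B_i\|.
$$

Thus each index has at most $8/\theta$ neighbors, including itself. By (12), $\|B_i'\|\ge\theta/2$ for $i\in K$, and $\|B_i'-B_l'\|\ge\theta/4$ whenever $i,l\in K$ are not neighbors.

*Approximate eigenvectors.* For $i\in H$, put $\gamma_{t,i}=\langle B_i,G_t\rangle=w_ia_i^TG_ta_i$. Let $\Gamma_t=\operatorname{diag}(\gamma_{t,i})$ and $Y_t=A\Gamma_tA^T$. Since $\operatorname{rank}Y_t\le s/2$, we have $\|\mathscr W(G_t)-Z_t\|\le\|\mathscr W(G_t)-Y_t\|$. Expanding the squares and using Lemma 4.3 gives

$$
\|Z_t-Y_t\|^2\le2\langle\mathscr W(G_t)-Y_t,\ Z_t-Y_t\rangle\lesssim\theta^{20}\|G_t\|\,\|Z_t-Y_t\|.
$$

Moreover, $\|\Gamma_t\|\le2\|A^TG_tA\|\le4\|G_t\|$, and

$$
Z_tA-A\Gamma_t=(Z_t-Y_t)A+A\Gamma_t(A^TA-I).
$$

Since $\mathbb E\|G_t\|^2=\dim L$, Lemma 4.1(c) and (12) yield

$$
\mathbb E\sum_{i\in H}\|Z_ta_i-\gamma_{t,i}a_i\|^2\lesssim\theta^{37}\ell,\qquad\mathbb E\|Z_t\|^2\lesssim\theta^{-3}\ell. \tag{13}
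$$

*Separating the components.* Give $i\in K$ the label $(\lfloor\gamma_{t,i}/\theta^2\rfloor)_{t=1}^q$. Let $X_i$ be the product in Step 3 that corresponds to this label. We discard $i$ in each of the following cases.

1. Some $\gamma_{t,i}$ is within $2\theta^5$ of $\theta^2\mathbb Z$. This Gaussian variable has standard deviation at least $\theta/2$, so the probability is $O(\theta^3)$. The expected number of such indices is $O(\theta^2\ell)$.

2. For some $t$, $\|Z_ta_i-\gamma_{t,i}a_i\|>\theta^6$. By (13), the expected number is $\lesssim\theta^{25}\ell$.

3. An index of $K$ that is not a neighbor of $i$ has the same label. For a given pair, this has probability at most $(4\theta)^q=O(n^{-4})$. The expected number is $O(n^{-2})$.

4. Case 3 does not apply, but $\|X_i\|>\theta^{-8}$. For each $t$, the projectors $\Pi_{t,k}$ are mutually orthogonal, and their intervals avoid $(-\theta^5,\theta^5)$. Therefore
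$$
\sum_{k_1,\dots,k_q}\|\Pi_{q,k_q}\cdots\Pi_{1,k_1}\|^2\le\sum_k\operatorname{rank}\Pi_{1,k}\le\theta^{-10}\|Z_1\|^2.
$$
By (13), the expected number of labels whose product has norm above $\theta^{-8}$ is $\lesssim\theta^3\ell$. Each label belongs to at most $8/\theta$ indices outside Case 3. The expected number of indices is thus $\lesssim\theta^2\ell$.

By Markov's inequality, with probability $1-o(1)$ at most $\theta\ell$ indices are discarded.

*Extracting a component.* Suppose that $i$ is not discarded. Since Cases 1 and 2 do not apply, each factor $\Pi$ of $X_i$ satisfies $\|(I-\Pi)a_i\|\le\theta^6/\theta^5=\theta$. Hence

$$
\|X_ia_i-a_i\|\le q\theta,\qquad\|X_i\|_2\le1,\qquad\|X_i\|\le\theta^{-8}.
$$

Write $g=\xi a_i+g'$ with $g'\perp a_i$. With probability at least $1/2$, we have both $\|X_ig'\|\le2\theta^{-8}$ and $|\langle X_ig',a_l\rangle|\le3\sqrt{\log n}$ for all $l$. Independently, $\xi$ lies in $[10\sqrt{\log n},\,10\sqrt{\log n}+1]$ with probability at least $2n^{-51}$. When these events occur, $\|X_ig\|\le3\theta^{-8}$ and

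$$
\langle X_ig,a_i\rangle\ge(7-o(1))\sqrt{\log n},\qquad|\langle X_ig,a_l\rangle|\le(3+o(1))\sqrt{\log n}\quad(l\ne i).
$$

Lemma 4.4(b) then applies. The probability that all $n^{52}$ trials miss $i$ is at most $e^{-n}$. A union bound over $K$ completes the proof. □

### 4.3 The lower bound

It remains to show that the leading projectors of the $M_j$ account for almost all components. The function $\Phi$ is about $w_i$ at a typical component $a_i$. We show that its sum over the components that are not found must be small.

**Proposition 4.6** *For every factorization satisfying (8), with probability $1-o(1)$ the recovery algorithm finds all but $\lesssim\theta r$ indices.*

*Proof* Put $M_j'=[M_j]_{s_0}$, and let $U$ be the set of indices that are not found. By Proposition 4.5, with probability at least $1-mn2^{-n}$, every leading projector $P_\ell$ of every $M_j'$ satisfies

$$
\#\{i\in U:\|P_\ell a_i\|^2>\theta\}\le\theta\ell. \tag{14}
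$$

Assume this, and omit any zero matrices $M_j$. Note that $\sum_j\|M_j\|^2=\operatorname{tr}\mathscr G\le3r$.

*Removing the small eigenvalues.* The matrix $T_j=M_j-M_j'$ satisfies

$$
\|T_j\|^2\le\|T_j\|_*\|T_j\|_2\le\|M_j\|_*\|M_j\|/\sqrt{s_0}.
$$

We have $\|M_j\|^2=\|\mathscr JM_j\|^2+(\operatorname{tr}M_j)^2/n$. By (8) and Lemma 4.1(d), $\|\mathscr JM_j\|^2\le\|\mathscr J\mathscr G\mathscr J\|_2\lesssim\theta^{-1}$. Also,

$$
\sum_j(\operatorname{tr}M_j)^2/n=\langle\mathscr GI,I\rangle/n\le3r/n.
$$

The indices $j$ for which the trace term is the larger one contribute at most $6r/n$ to $\sum_j\|T_j\|^2$. For the other indices, $\|M_j\|\lesssim\theta^{-1/2}$. By (8), these contribute $\lesssim\theta^{49-1/2-42}r$. Consequently,

$$
\sum_j\|T_j\|^2\le\theta^4r,\qquad\sum_j\|T_j\|\|M_j\|\le2\theta^2r. \tag{15}
$$

By (8), $\Phi(b)=\sum_j\big(y_b(M_j)^2-\mathbb E_a\,y_a(M_j)^2\big)$. Define

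$$
v_j=\mathbb E_a\,y_a(M_j')^2,\qquad f_j(b)=y_b(M_j')^2-v_j,\qquad\Phi'=\sum_jf_j.
$$

We use the identity $y_b(M_j)^2-y_b(M_j')^2=y_b(T_j)\,y_b(M_j+M_j')$. The Cauchy–Schwarz inequality, Lemma 4.1(d), (5) and (15) give

$$
\sum_i|\Phi(a_i)-\Phi'(a_i)|\lesssim\theta^{-1}\sum_j\|T_j\|\|M_j\|\lesssim\theta r. \tag{16}
$$

In the same way, (5) and the triangle inequality in $L^2(\mu)$ give

$$
\big(\mathbb E_a(\Phi(a)-\Phi'(a))^2\big)^{1/2}\lesssim n^{-2}\sum_j\|T_j\|\|M_j\|\lesssim\theta.
$$

Thus $\mathbb E_a\Phi'(a)^2\lesssim\theta^2$ by Lemma 4.1(e).

*Removing the large values.* Define

$$
h_j(b)=\|M_j'\|^2\,\psi\big(y_b(M_j')/\|M_j'\|\big)^2-v_j,\qquad\Phi''=\sum_jh_j.
$$

The set $J_j=\{i\in U:|y_i(M_j')|>\tau\|M_j'\|\}$ has size $\lesssim sn$ by Lemma 4.1(a). By (14), Lemma 4.2 applies to it with $\eta=\theta$. Therefore

$$
\sum_{i\in U}\big(\Phi'(a_i)-\Phi''(a_i)\big)\le\sum_j\sum_{i\in J_j}y_i(M_j')^2\lesssim\theta\sum_j\|M_j'\|^2\lesssim\theta r. \tag{17}
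$$

*Bounding the remainder.* Expand $h_jh_k$, and apply Lemma 4.1(b) with $\kappa=4$ and $\kappa=2$. Since $v_j=O(\|M_j'\|^2/n^2)$, we obtain

$$
\Big|\sum_iw_ih_j(a_i)h_k(a_i)-w\,\mathbb E_af_j(a)f_k(a)\Big|\lesssim\theta^{20}n^{-2}\|M_j'\|^2\|M_k'\|^2.
$$

Summing over $j$ and $k$ and using $w_i\ge1$ gives

$$
\sum_i\Phi''(a_i)^2\lesssim w\,\mathbb E_a\Phi'(a)^2+\theta^{20}r^2/n^2\lesssim\theta^2r.
$$

Hence $\sum_i|\Phi''(a_i)|\lesssim\theta r$. Together with (16) and (17), this shows that $\sum_{i\in U}\Phi(a_i)\lesssim\theta r$.

On the other hand, Lemma 4.1(e) and the Cauchy–Schwarz inequality give $\sum_{i\in U}\Phi(a_i)\ge|U|-\theta r$. It follows that $|U|\lesssim\theta r$. □

**Theorem 4.7** *Let $0<\varepsilon\le1/2$ and $\delta=\varepsilon/100$. Suppose that (1) has a polynomial-time algorithm with factor $O(R^{1/2-\varepsilon})$, in the model of Sect. 2.1. Then, for either choice of $\mu$, there is a polynomial-time algorithm with the following property.*

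*Given (3) with $n^2\le r\le n^{2+\delta}$ and error level at most $n^{\varepsilon-1}$, it returns with probability $1-o(1)$ at least $(1-n^{-\delta/2})r$ pairs $(\lambda,u)$. These pairs correspond to distinct indices $i$ and satisfy*

$$
\min_\pm\|u\pm a_i\|\le n^{-2\delta},\qquad|\lambda-w_i|\le n^{-2\delta}.
$$

*Proof* Run the assumed algorithm $n$ times on the tensor (7), and keep the best feasible output. By Lemma 3.1, this gives a factorization (8) with probability at least $1-3^{-n}$. Then apply the recovery algorithm.

On the event of Lemma 4.1, Proposition 4.6 shows that, with probability $1-o(1)$, at most $\theta^{1/2}r$ indices are missed. Lemma 4.4(a) gives the stated accuracy. Since $|\langle a_i,a_l\rangle|\le\theta^{20}$ for $i\ne l$, the last step of the algorithm keeps exactly one pair for each index that is found. □

**Corollary 4.8** *Under Hypothesis 2.3, for every $\varepsilon>0$, no polynomial-time algorithm for (1) has factor $O(R^{1/2-\varepsilon})$. Thus the exponent $1/2$ in (2) is optimal.*

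*Proof* We may assume that $\varepsilon\le1/2$. Such an algorithm would then contradict Hypothesis 2.3 with $\delta=\varepsilon/100$, by Theorem 4.7. □

The reduction also solves the problem of recovering a single heavier component, which is the formulation studied in [16]. As noted in [16, Remark 1.3], the hypercube version should be considered with noise, to remove arithmetic shortcuts. In the normalization below, this means $\sigma\gg1$.

**Corollary 4.9** *Make the assumption of Theorem 4.7, and fix $c\in(0,1]$. Let $n^2\le r\le n^{2+\delta}/2$, $w_1=1+c$, and $w_i=1$ for $i>1$. Let $\mathcal E$ be independent of the components, with independent $N(0,\sigma^2/n^4)$ entries, where $\sigma\le n^{\varepsilon/2}$. Then, given $\mathcal T$, $r$ and $c$, one can compute $a_1$ up to sign and error $o(1)$ in polynomial time, with probability $1-o(1)$.*

*Proof* With probability $1-o(1)$, the error level is at most $3\sigma/n\le\nu$. Draw $r$ further components, add them to $\mathcal T$ with weight $1+c$, and apply Theorem 4.7 to the sum.

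The $r+1$ components of weight $1+c$ are exchangeable, and the expected number of missed components is $o(r)$. Hence $a_1$ is missed with probability $o(1)$. Return the vector $u$ whose estimated weight exceeds $1+c/2$ and whose inner product with every added component is less than $1/2$ in absolute value. □

## 5 Conclusions

We have reduced the decomposition of random fourth-order tensors of rank $n^{2+\delta}$ to the approximate choice of a basis for slice nuclear norms. If the former problem is hard, then no polynomial-time method improves the worst-case guarantee of the singular vectors in [17] by a power of $R$. This applies in particular to manifold optimization run for polynomial time.

The result has two limitations. First, it rests on an average-case hypothesis, and we do not prove NP-hardness. Second, the tensors (7) have about $R^2$ independent slices. Whether a smaller exponent is attainable when $r_1$, $r_2$ and $r_3$ are all comparable is not decided here.
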